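# Minimax MSE–Ratio Linear Estimation Without Common Eigenvectors: Approximation Guarantees and Nearly Matching Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear estimation of a random vector from a known transformation of full column rank, observed in uncorrelated noise. The criterion is the worst-case ratio between the mean-squared error (MSE) of the estimator and that of the best linear estimator that knows the covariances. Eldar and Merhav solved this problem when the noise covariance is known and the signal covariance shares its eigenvectors with the information matrix of the model. We drop both assumptions. Each covariance is a known lower bound, positive definite for the noise, plus terms that vary independently over matrix intervals, which we call bands.

We present a semidefinite programming (SDP) problem of polynomial size that is exact in the setting of Eldar and Merhav. In general, its estimator attains both the minimax ratio and the excess of that ratio over one within a factor $O(\kappa)$. Here $\kappa$ measures the coupling between the bands and never exceeds their number. Thus the factor is a universal constant when each covariance lies between two given, possibly noncommuting, matrices. We then show that, unless NP = RP, no polynomial-time method achieves a factor $O(\kappa^{1-\epsilon})$ for any $\epsilon>0$, and that computing the minimax ratio is NP-hard even for one band.

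## 1 Introduction

The Wiener estimator requires the covariances of the signal and the noise, which are seldom known exactly. The classical remedy is to minimize the largest MSE over an uncertainty class [1]. Such a design is governed by the statistics under which every estimator performs poorly. Eldar and Merhav therefore proposed comparing the MSE with that of the linear minimum MSE (MMSE) estimator, first through their difference [2] and then through their ratio [3].

For the model $y=Hx+w$, the main theorem of [3] expresses the minimax ratio estimator as the solution of an SDP, which is then reduced to a line search. The theorem assumes that the noise covariance $C_w$ is known, that the signal covariance $C_x$ has the same eigenvectors as $H^*C_w^{-1}H$, and that its eigenvalues lie in given intervals. Under these assumptions the problem separates into scalar problems.

Later work relaxed the model in several ways. Eldar [4] allowed noise uncertainty, with covariances still diagonalized by the singular vectors of $H$. Mittelman and Miller [5] incorporated elementwise uncertainty through a generalized difference regret. Nietert and Kuhn [6] gave an exact convex formulation of the difference regret over a Wasserstein ball. To our knowledge, neither a dimension-free guarantee nor a hardness result was available for the ratio criterion over bands without common eigenvectors.

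In this paper we allow any number $k$ of bands, of any rank and orientation, in both covariances. We associate with the model a coupling number $1\le\kappa\le k$. For each fixed $\eta>0$ we construct an SDP of polynomial size whose estimator has worst-case ratio $\mathcal R$ satisfying
$$\mathcal R\le\big(1+2(1+\eta)\kappa\big)\gamma^\star,\qquad \mathcal R-1\le\big(1+17(1+\eta)\kappa\big)(\gamma^\star-1),$$
where $\gamma^\star$ is the minimax ratio among linear estimators. The second bound is the informative one when the uncertainty is small. In the setting of [3] the SDP is exact. The same program evaluates any given linear estimator within the same factors.

We do not claim that the constants 2 and 17 are optimal. The exponent of $\kappa$ is optimal unless NP = RP, even in the model of [3] with only the eigenvector assumption removed.

The analysis converts a point of a convex relaxation into a random admissible covariance by determinantal sampling. Such sampling has been used to round relaxations in experimental design [7], and the expectation formula from which we start is a form of a theorem of Mutný, Dereziński and Krause [8]. The main new step is a matrix lower bound on the expected projection (Lemma 2), which stays accurate however narrow the bands are.

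Section 2 sets up the problem, and Section 3 develops the estimator. Section 4 proves the hardness results. Section 5 gives an example in which neglecting eigenvector uncertainty costs an unbounded factor.

## 2 Problem Formulation

Vectors and matrices are complex, $(\cdot)^*$ is the conjugate transpose, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $X\preceq Y$ if $Y-X$ is positive semidefinite.

Let $y=Hx+w$, where $H$ is a known $n\times m$ matrix of rank $m$, and $x,w$ are uncorrelated with zero mean. The indices $1,\dots,k$ are divided into signal bands $\mathcal B_x$ and noise bands $\mathcal B_w$, and
$$C_x=L_x+\sum_{b\in\mathcal B_x}W_bZ_bW_b^*,\qquad C_w=L_w+\sum_{b\in\mathcal B_w}W_bZ_bW_b^*,\qquad 0\preceq Z_b\preceq I. \tag{1}$$
The matrices $L_x\succeq0$, $L_w\succ0$ and $W_b$ are known, and $W_b$ has full column rank $r_b$. Let $\mathcal Z$ be the set of all admissible $Z=\operatorname{diag}(Z_1,\dots,Z_k)$. Two cases are of particular interest.

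- **Eigenvalue bands.** Here $C_x=V\operatorname{diag}(\delta_i)V^*$ with $l_i\le\delta_i\le u_i$, for an arbitrary known unitary $V$. Each $i$ with $l_i<u_i$ contributes a band of rank one.
- **Matrix intervals.** The condition $L_x\preceq C_x\preceq U_x$ is a single band, with $W_1W_1^*=U_x-L_x$. Adding $L_w\preceq C_w\preceq U_w$ gives $k=2$.

Let $\mathcal E(G,Z)$ be the MSE of $\hat x=Gy$, and let $\mathcal E^o(Z)=\min_G\mathcal E(G,Z)$. The worst-case ratio $\mathcal R(G)$ is the least $\gamma\ge1$ such that
$$\mathcal E(G,Z)\le\gamma\,\mathcal E^o(Z)\quad\text{for all }Z\in\mathcal Z, \tag{2}$$
and is infinite if there is no such $\gamma$. The minimax ratio is $\gamma^\star=\inf_G\mathcal R(G)$.

We measure $G$ from the MMSE estimator at $Z=0$. Write
$$C_0=HL_xH^*+L_w,\qquad G_0=L_xH^*C_0^{-1},\qquad G=G_0+\Delta C_0^{-1/2}.$$
For a signal band, set $A_b=C_0^{-1/2}HW_b$ and $B_b=(I-G_0H)W_b$. For a noise band, set $A_b=C_0^{-1/2}W_b$ and $B_b=-G_0W_b$. Let $K_b=B_b-\Delta A_b$, and form $A,B,K$ by placing these blocks side by side. With $e_0=\mathcal E^o(0)$,
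$$\mathcal E(G,Z)=e_0+\|\Delta\|^2+\operatorname{Tr}(KZK^*). \tag{3}$$
Put $D=A^*A$ and $M=I+D$. Completing the square in $\Delta$ gives
$$\mathcal E^o(Z)=e_0+\operatorname{Tr}\big(B\Phi(Z)B^*\big),\qquad \Phi(Z)=Z(I+DZ)^{-1}, \tag{4}$$
$$\mathcal E(G,Z)-\mathcal E^o(Z)=\|(\Delta-\Delta_Z)(I+AZA^*)^{1/2}\|^2,\qquad\Delta_Z=BZA^*(I+AZA^*)^{-1}. \tag{5}$$

We have $\Phi(Z)=(Z^{-1}+D)^{-1}$ when $Z\succ0$. By continuity, $\Phi(Z)$ is increasing in $Z$, is decreasing in $D$, and satisfies $\Phi(Z)\preceq Z$. Also, $\mathcal E^o$ is concave, being a minimum of affine functions. It therefore suffices to check (2) at the extreme points of $\mathcal Z$, which are the block-diagonal orthogonal projections.

The diagonal blocks $D_b=A_b^*A_b$ of $D$ are positive definite. The *coupling number* $\kappa$ is the least number such that
$$D\preceq\bar D:=\kappa\operatorname{diag}(D_1,\dots,D_k). \tag{6}$$
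It is found by one eigenvalue computation, and the Cauchy–Schwarz inequality gives $1\le\kappa\le k$. Comparing traces shows that $\kappa=1$ exactly when $D$ is block diagonal. This is the case for any single band. It is also the case in [3], where $D$ is diagonal with entries $\lambda_i(u_i-l_i)/(1+\lambda_il_i)$ and the $\lambda_i$ are the eigenvalues of $H^*C_w^{-1}H$.

## 3 The Robust Ratio Estimator

Section 3.1 develops the sampling tools, and Section 3.2 states and analyzes the SDP.

### 3.1 Determinantal Sampling

A *block vector* is a nonzero vector supported on the coordinates of one band. Given finitely many block vectors $a_j$, let $Y=\sum_ja_ja_j^*$, and let $F_T$ have columns $a_j$, $j\in T$. Expansion into principal minors gives, for every matrix $M'$,
$$\sum_T\det(F_T^*M'F_T)=\det(I+M'Y). \tag{7}$$
Draw $T$ with probability $\det(F_T^*MF_T)/\det(I+MY)$, and let $P$ be the orthogonal projection onto the range of $F_T$. Then $P\in\mathcal Z$, whether or not $M$ is block diagonal, and
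$$\Phi(P)=F_T(F_T^*MF_T)^{-1}F_T^*. \tag{8}$$
Let $\chi_j$ be the indicator of $j\in T$, let $\pi_j=\mathbb E\chi_j$, and let $f_j=(I+YM)^{-1}a_j$. We include a short proof of the following identities; for the first, see also [8].

**Lemma 1.**

1. $\mathbb E\,\Phi(P)=Y(I+MY)^{-1}\preceq Y$.
2. $\pi_j=a_j^*Mf_j=a_j^*(M^{-1}+Y)^{-1}a_j$, *and* $\mathbb E[(\chi_j-\pi_j)\Phi(P)]=f_jf_j^*$.
3. *For all vectors* $t_j$, $\ \mathbb E\|\sum_j(\chi_j-\pi_j)t_j\|^2\le\sum_j\pi_j\|t_j\|^2$.

*Proof.* Differentiating (7) in $M'$ at $M'=M$, and using (8), gives part 1. Terms with linearly dependent columns vanish for every $M'$ and do not contribute.

Now replace $a_j$ by $e^{\tau_j/2}a_j$. This multiplies the weight of $T$ by $\exp(\sum_j\tau_j\chi_j)$ and leaves (8) unchanged. Differentiating part 1 in $\tau_j$ at $\tau=0$ gives the second identity of part 2. The first two derivatives of $\log\det(I+MY)$ give the formula for $\pi_j$, and
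$$\operatorname{Cov}(\chi_i,\chi_j)=\pi_j1_{\{i=j\}}-|a_i^*(M^{-1}+Y)^{-1}a_j|^2.$$
The subtracted matrix is positive semidefinite by the Schur product theorem. This proves part 3. □

We shall bound $P$ from below by means of
$$h^*Ph\ge2\operatorname{Re}h^*z-\|z\|^2\qquad\text{for every }z\text{ in the range of }P. \tag{9}$$
The next lemma produces a random covariance and a deterministic one with the same average MMSE. The mean of the random covariance exceeds the deterministic one by a prescribed matrix.

**Lemma 2.** *Let $\theta=6/49$. Let $v_j$ be block vectors, put $\sigma_j=v_j^*Dv_j/\|v_j\|^2$, and suppose that*
$$\Psi:=\sum_jv_jv_j^*\preceq\theta M^{-1},\qquad\sum_j(1+\sigma_j)v_jv_j^*\preceq\theta I. \tag{10}$$
*Then there are a random $P\in\mathcal Z$ and a deterministic $Z'\in\mathcal Z$ such that*
$$\mathbb E\,\Phi(P)=\Phi(Z')\preceq\tfrac{49}{36}\Psi,\qquad \mathbb EP\succeq Z'+\frac1{17\theta}\sum_j\sigma_jv_jv_j^*. \tag{11}$$

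*Proof.* Put $\rho=1/6$, so that $\theta=\rho/(1+\rho)^2$. The map $t\mapsto t/(1+t)^2$ is an increasing bijection from $[0,\rho]$ onto $[0,\theta]$. Applying its inverse to $\Psi$ gives a block-diagonal matrix $Y$ with
$$Y=(I+Y)\Psi(I+Y)\preceq(1+\rho)^2\Psi\preceq\rho M^{-1}\preceq\rho I. \tag{12}$$
Sample $P$ from the block vectors $a_j=(I+Y)v_j$, which satisfy $\sum_ja_ja_j^*=Y$. Let $Z'=Y(I+Y)^{-1}$. Then $\Phi(Z')=Y(I+MY)^{-1}$, so Lemma 1 and (12) give the first claim.

*A variational bound.* Fix a vector $h$, and define
$$\bar z=Z'h,\qquad h'=h+D\bar z=(I+MY)(I+Y)^{-1}h,\qquad z=\Phi(P)h',\qquad e=A(z-\bar z).$$
Then $\mathbb Ez=\bar z$. If $\zeta$ is in the range of $P$, then (8) gives $\zeta^*Mz=\zeta^*h'$, or equivalently
$$\zeta^*(h-z)=(A\zeta)^*e. \tag{13}$$
Taking $\zeta=z$ shows that $\mathbb E[2\operatorname{Re}h^*z-\|z\|^2]=h^*Z'h+\mathbb E\|e\|^2$. Applying (9) to $z+\zeta$ and using (13) again, we find that for any random $\zeta$ in the range of $P$,
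$$h^*(\mathbb EP-Z')h\ge\mathbb E\|e\|^2+\mathbb E\big[2\operatorname{Re}(A\zeta)^*e-\|\zeta\|^2\big]. \tag{14}$$

Let $g_j=Af_j$ and $\beta_j=v_j^*h=f_j^*h'$. By Lemma 1, $\mathbb Ee=0$ and $\mathbb E[\chi_je]=\beta_jg_j$. Use $\|e\|^2\ge2\operatorname{Re}t^*e-\|t\|^2$ with $t=\sum_j(\chi_j-\pi_j)\beta_jg_j/\pi_j$. Part 3 of Lemma 1 gives
$$\mathbb E\|e\|^2\ge\sum_j|\beta_j|^2\|g_j\|^2/\pi_j. \tag{15}$$

To treat the other term of (14), we first estimate $\pi_j$. We have $f_j=v_j-\Phi(Z')Dv_j$. Moreover, (12) implies $\Phi(Z')\preceq\frac\rho{1+\rho}M^{-1}$, and $DM^{-1}D\preceq D$. Hence the real number $q_j=v_j^*Df_j/\|v_j\|^2$ satisfies
$$\sigma_j/(1+\rho)\le q_j\le\sigma_j. \tag{16}$$
Since $YMf_j=a_j-f_j$,
$$\pi_j=v_j^*Df_j+v_j^*(I+Y)v_j\le(q_j+1+\rho)\|v_j\|^2\le(1+\rho)(1+\sigma_j)\|v_j\|^2. \tag{17}$$

Take $\zeta=\sum_j\chi_jc_ja_j$ for scalars $c_j$. By part 3 of Lemma 1, the bound $Y\preceq\rho I$, the second condition of (10), and (17),
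$$\begin{aligned}
\mathbb E\|\zeta\|^2&\le(1+\rho)^2\Big(\sum_j\pi_j|c_j|^2\|v_j\|^2+\Big\|\sum_j\pi_jc_jv_j\Big\|^2\Big)\\
&\le(1+\rho)^2\sum_j\pi_j|c_j|^2\Big(\|v_j\|^2+\frac{\theta\pi_j}{1+\sigma_j}\Big)\le \bar c\sum_j\pi_j|c_j|^2\|v_j\|^2,
\end{aligned}$$
where $\bar c=(1+\rho)(1+2\rho)$. Also $\mathbb E(A\zeta)^*e=\sum_jc_j^*\xi_j\beta_j$, where $\xi_j=a_j^*Df_j$. Choosing $c_j=\xi_j\beta_j/(\bar c\,\pi_j\|v_j\|^2)$, we obtain from (14) and (15)
$$\mathbb EP-Z'\succeq\sum_j\Gamma_jv_jv_j^*,\qquad \Gamma_j=\frac1{\pi_j}\Big(\|g_j\|^2+\frac{|\xi_j|^2}{\bar c\,\|v_j\|^2}\Big). \tag{18}$$

*A scalar estimate.* It remains to show that $\Gamma_j\ge\sigma_j/(17\theta)$. For fixed $Y$, the expression $\Gamma_j$ does not change when $v_j$ is rescaled. We may therefore take $\|v_j\|=1$, and we drop the index.

We have $q=(Av)^*g$ and $\xi=q+(AYv)^*g$. By (12), $\|AYv\|^2\le v^*YMYv\le\rho^2$. Thus
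$$q\le\sqrt\sigma\,\|g\|,\qquad q\le|\xi|+\rho\|g\|.$$
Add $\sigma$ times the second inequality to the first, and apply the Cauchy–Schwarz inequality. Since $(1+\rho\sqrt\sigma)^2\le(1+\rho)(1+\rho\sigma)$,
$$(1+\sigma)^2q^2\le\big[(\sqrt\sigma+\rho\sigma)^2+\bar c\sigma^2\big]\pi\Gamma\le\sigma(1+\rho)\big(1+(1+3\rho)\sigma\big)\pi\Gamma.$$
By (16) and (17),
$$\frac{q^2}{\pi}\ge\frac{q^2}{q+1+\rho}\ge\frac{\sigma^2}{(1+\rho)\big(\sigma+(1+\rho)^2\big)}.$$
Finally, $(\sigma+\frac{49}{36})(1+\frac32\sigma)\le\frac{73}{48}(1+\sigma)^2$, by comparison of coefficients. Therefore
$$\Gamma\ge\frac{36}{49}\cdot\frac{48}{73}\,\sigma\ge\frac{49}{102}\,\sigma=\frac{\sigma}{17\theta}.\qquad\square$$

### 3.2 Semidefinite Programming Formulation of the Estimation Problem

Fix $\eta>0$, and write $\kappa_\eta=(1+\eta)\kappa$ and $\bar D_b=\kappa D_b$. Let $S_b$ consist of $\lambda_{\max}(\bar D_b)$ and all smaller numbers of the form $(1+\eta)^i\lambda_{\min}(\bar D_b)$, $i=0,1,\dots$. The size of $S_b$ is logarithmic in the condition number of $D_b$.

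In the variables $\gamma\ge1$, $\Delta$, $\Omega_b\succeq0$, $\Theta_b\succeq0$ and $\alpha_{bs}\ge0$, consider the constraints
$$\|\Delta\|^2+\sum_b\operatorname{Tr}\big(\Omega_b+\Theta_b(I+\bar D_b)^{-1}\big)\le(\gamma-1)e_0, \tag{19}$$
$$\begin{bmatrix}\Omega_b+\dfrac{\Theta_b+\gamma B_b^*B_b}{1+s}-\alpha_{bs}(\kappa_\eta D_b-sI)&(B_b-\Delta A_b)^*\\[2mm] B_b-\Delta A_b&I\end{bmatrix}\succeq0,\qquad 1\le b\le k,\ s\in S_b. \tag{20}$$
A Schur complement turns (19) into a linear matrix inequality. For fixed $\eta$, minimizing $\gamma$ subject to (19) and (20) is thus an SDP whose size is polynomial in the length of the input.

**Theorem 1.** *Consider the model (1), with $H$ of rank $m$ and $L_w\succ0$. For $G=G_0+\Delta C_0^{-1/2}$, let $\widehat{\mathcal R}(G)$ be the least $\gamma$ for which (19) and (20) are feasible with this $\Delta$, or infinity if there is none.*

1. *Every $G$ satisfies*
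$$\mathcal R(G)\le\widehat{\mathcal R}(G)\le(1+2\kappa_\eta)\mathcal R(G),\qquad\widehat{\mathcal R}(G)-1\le(1+17\kappa_\eta)(\mathcal R(G)-1).$$
2. *The SDP has an optimal solution, and the corresponding estimator $\widehat G$ satisfies*
$$\mathcal R(\widehat G)\le(1+2\kappa_\eta)\gamma^\star,\qquad\mathcal R(\widehat G)-1\le(1+17\kappa_\eta)(\gamma^\star-1).$$
3. *If $\kappa=1$ and each $D_b$ is a multiple of the identity, then $\widehat{\mathcal R}=\mathcal R$, and $\widehat G$ is exactly minimax. This includes the setting of [3].*

*Proof.* The proof has four stages. We first interpret the constraints by duality. We then show that they imply (2), and that they are equivalent to (2) under the conditions of part 3. The last two stages prove the two upper bounds on $\widehat{\mathcal R}$.

*Stage 1: Duality.* Let $\mathcal X$ be the compact convex set of families $X=(X_{bs})$, with $X_{bs}\succeq0$ for $s\in S_b$, such that
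$$\sum_sX_{bs}\preceq I,\qquad\sum_s\frac{X_{bs}}{1+s}\preceq(I+\bar D_b)^{-1},\qquad\operatorname{Tr}\big(X_{bs}(\kappa_\eta D_b-sI)\big)\ge0. \tag{21}$$
Let $Z_X$ and $\Phi_X$ be the block-diagonal matrices formed from the first and second sums in (21). Put $\mathcal E^o_X=e_0+\operatorname{Tr}(B\Phi_XB^*)$. We claim that (19) and (20) are feasible for a given $(\gamma,\Delta)$ if and only if
$$\mathcal E(G,Z_X)\le\gamma\,\mathcal E_X^o\quad\text{for all }X\in\mathcal X. \tag{22}$$

Indeed, (22) says that
$$\max_{X\in\mathcal X}\sum_{b,s}\operatorname{Tr}\Big(X_{bs}\Big(K_b^*K_b-\frac{\gamma B_b^*B_b}{1+s}\Big)\Big)\le(\gamma-1)e_0-\|\Delta\|^2.$$
This maximization is strictly feasible. To see this, take $X_{bs}=t(uu^*+tI)$, where $u$ is a top eigenvector of $D_b$ and $t>0$ is small. By SDP duality [9], the maximum equals the dual minimum, and the latter is attained. With multipliers $\Omega_b,\Theta_b,\alpha_{bs}$ for (21), the dual constraints are (20), and the dual objective is the sum of traces in (19). This proves the claim.

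The pairs $(\gamma,\Delta)$ with $\gamma\ge1$ that satisfy (22) form a closed set, which contains $(1+\max_b\max S_b,\,0)$. Taking $X=0$ shows that $\Delta$ is bounded whenever $\gamma$ is. The SDP therefore attains its minimum, and part 2 will follow from part 1.

*Stage 2: Validity and exactness.* Let $P\in\mathcal Z$ be a projection. In the range of each block $P_b$, choose an orthonormal basis $u_j$ that diagonalizes the quadratic form $\bar D_b$, and put $d_j=u_j^*\bar D_bu_j$. Then
$$P_b=\sum_ju_ju_j^*,\qquad P_b(I+\bar D_bP_b)^{-1}=\sum_j\frac{u_ju_j^*}{1+d_j}\preceq(I+\bar D_b)^{-1}.$$
Let $s\le d_j\le s'$ be the nearest points of $S_b$. Write $1/(1+d_j)$ as a convex combination of $1/(1+s)$ and $1/(1+s')$, and divide $u_ju_j^*$ between $X_{bs}$ and $X_{bs'}$ with these weights. Since $s'\le(1+\eta)d_j$, the resulting $X$ lies in $\mathcal X$.

We have $Z_X=P$, and (6) gives $\Phi_X=P(I+\bar DP)^{-1}\preceq\Phi(P)$. Hence (22) implies (2) at every extreme point, so that $\mathcal R\le\widehat{\mathcal R}$.

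Under the conditions of part 3, each $S_b$ is a single point, and $X\mapsto Z_X$ identifies $\mathcal X$ with $\mathcal Z$. The inequality (22) is affine in $X$ and coincides with (2) at projections. This proves part 3.

*Stage 3: The bound on the ratio.* Suppose that $\gamma=\mathcal R(G)$ is finite, and fix $X\in\mathcal X$. We use the rank-one decomposition familiar from proofs of the S-lemma [9, 10].

Let the unitary matrix $O$ diagonalize $X_{bs}^{1/2}(\kappa_\eta D_b-sI)X_{bs}^{1/2}$. The vectors $\omega=2^{-r_b/2}X_{bs}^{1/2}O\varepsilon$, for $\varepsilon\in\{\pm1\}^{r_b}$, satisfy $\sum\omega\omega^*=X_{bs}$. They all have the same value of $\omega^*(\kappa_\eta D_b-sI)\omega$, which is nonnegative by (21). Collecting the nonzero ones over all $b$ and $s$, we obtain block vectors $\omega_j$, with associated grid points $s_j$, such that
$$Z_X=\sum_j\omega_j\omega_j^*\preceq I,\qquad\Phi_X=\sum_j\frac{\omega_j\omega_j^*}{1+s_j}\preceq M^{-1},\qquad\sigma_j:=\frac{\omega_j^*D\omega_j}{\|\omega_j\|^2}\ge\frac{s_j}{\kappa_\eta}. \tag{23}$$

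Sample $P$ from $a_j=\omega_j/\sqrt{1+s_j}$, so that $Y=\Phi_X$. Lemma 1 gives $\mathbb E\,\mathcal E^o(P)\le\mathcal E^o_X$ and
$$\pi_j\ge\tfrac12a_j^*Ma_j=\frac{1+\sigma_j}{2(1+s_j)}\|\omega_j\|^2\ge\frac{\|\omega_j\|^2}{2\kappa_\eta}.$$
For a vector $h$, let $z=t\sum_j\chi_j\omega_j\omega_j^*h/\pi_j$, with $t=1/(1+2\kappa_\eta)$. Then $\mathbb Ez=tZ_Xh$, and part 3 of Lemma 1 gives
$$\mathbb E\|z\|^2\le t^2\big(\|Z_Xh\|^2+2\kappa_\eta h^*Z_Xh\big)\le t\,h^*Z_Xh.$$
By (9), $\mathbb EP\succeq tZ_X$. It follows from (3) and (2) that
$$t\,\mathcal E(G,Z_X)\le\mathbb E\,\mathcal E(G,P)\le\gamma\,\mathcal E^o_X.$$
Since $X$ was arbitrary, $\widehat{\mathcal R}(G)\le(1+2\kappa_\eta)\gamma$.

*Stage 4: The bound on the excess.* With the same decomposition, set
$$v_j=\sqrt{\frac\theta{1+\max(s_j,\sigma_j)}}\ \omega_j.$$
By (23), these vectors satisfy (10), as well as
$$\Psi\preceq\theta\Phi_X,\qquad\sum_j\sigma_jv_jv_j^*\succeq\frac\theta{\kappa_\eta}\sum_j\frac{s_j}{1+s_j}\omega_j\omega_j^*=\frac\theta{\kappa_\eta}(Z_X-\Phi_X).$$
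Let $P$ and $Z'$ be given by Lemma 2, and put $\Xi=\operatorname{Tr}(K(Z_X-\Phi_X)K^*)$. Then
$$\gamma\,\mathcal E^o(Z')=\gamma\,\mathbb E\,\mathcal E^o(P)\ge\mathbb E\,\mathcal E(G,P)\ge\mathcal E(G,Z')+\frac\Xi{17\kappa_\eta}\ge\mathcal E^o(Z')+\frac\Xi{17\kappa_\eta}.$$
Since $\Phi(Z')\preceq\Phi_X/6$, we have $\mathcal E^o(Z')\le\mathcal E^o_X$. Therefore $\Xi\le17\kappa_\eta(\gamma-1)\mathcal E^o_X$.

The matrix $\Phi_X$ itself belongs to $\mathcal Z$, and $\Phi(\Phi_X)\preceq\Phi_X$. So (2) gives $\mathcal E(G,\Phi_X)\le\gamma\mathcal E^o_X$. Consequently,
$$\mathcal E(G,Z_X)=\mathcal E(G,\Phi_X)+\Xi\le\big(\gamma+17\kappa_\eta(\gamma-1)\big)\mathcal E^o_X,$$
which is the remaining bound of part 1. □

For one matrix interval, the two factors in Theorem 1 are $3+2\eta$ and $18+17\eta$. With a matrix interval for each of $C_x$ and $C_w$, they are at most $5+4\eta$ and $35+34\eta$. These numbers do not depend on the dimensions, the signal-to-noise ratio, or the widths of the intervals.

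Part 3 also covers noncommuting models. For instance, suppose that $C_w$ is known and $U_x-L_x=d\,(L_x+(H^*C_w^{-1}H)^{-1})$ for some $d>0$. Then $D=dI$, whatever the eigenvectors of $L_x$.

## 4 Limits on Computing the Minimax Ratio Estimator

We now show that the loss in Theorem 1 must grow almost linearly with $\kappa$, and that exact computation is hard even for one band.

We use the following gap form of Zuckerman's theorem [11]. For every $\epsilon>0$ there is a polynomial-time map from Boolean formulas to graphs with this property. If the graph has $\nu\ge2$ vertices, its independence number is at least $\nu^{1-\epsilon}$ when the formula is satisfiable, and at most $\nu^\epsilon$ otherwise.

The *value* of a system of linear equations is the largest number of its equations that can hold simultaneously. The next lemma is a version of the theorem of Feige and Reichman [12]. We prove it because we need common thresholds for two systems.

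**Lemma 3.** *For every $\epsilon>0$, a randomized polynomial-time algorithm maps two formulas to two integer systems of $N$ equations each, with $N$ larger than any prescribed constant. Except with exponentially small probability, the value of each system is at least $N^{1-\epsilon}$ if its formula is satisfiable, and lies in $[1,N^\epsilon]$ otherwise.*

*Proof.* Apply [11] with $\epsilon/2$, obtaining graphs on $\nu_1$ and $\nu_2$ vertices. Let $N=\max(\nu_1,\nu_2)^a$, where $a$ is a large constant. Consider one of the graphs, with $\nu$ vertices and independence number $\alpha$. Let $p$ be the largest integer with $\nu^p\le N$.

Associate with vertex $i$ the equations $\xi_i=1$ and $\xi_j=0$ for every neighbor $j$. Associate with each $p$-tuple of vertices the union of these equations. The largest number of tuples whose equations can all hold at one point $\xi\in\mathbb R^\nu$ is $\alpha^p$. Replace the equations of each tuple by a single linear combination, with independent coefficients uniform on $\{1,\dots,Q\}$. Pad the system with copies of $0=1$.

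Say that $\xi$ satisfies a combination *accidentally* if it satisfies the combination but violates one of its constituents. Fix $\nu+1$ distinct tuples, and impose their combinations one at a time. If a constituent fails somewhere on the current affine solution set, then with probability at least $1-1/Q$ the combination strictly shrinks that set. After $\nu+1$ such steps the set is empty.

Hence, except with probability $(\nu+1)N^{\nu+1}/Q$, no point satisfies more than $\nu$ combinations accidentally. A number $Q$ of polynomial bit length makes this probability exponentially small. The value then lies in $[\alpha^p,\alpha^p+\nu]$. Since $N^{1-1/a}\le\nu^p\le N$ and $\nu\le N^{1/a}$, the claim follows for large $a$. □

**Proposition 1.** *Let two integer systems of $N\ge3$ equations have values $o_1,o_2\ge1$. In polynomial time one can construct an eigenvalue-band model with $V=I$, $C_w=I$, and $H$ of rank $m=4N+4$, which has the following property. From any linear estimator $G$ one can read off an index $\ell\in\{1,2\}$ such that*
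$$o_\ell\le1296\,\frac{\mathcal R(G)}{\gamma^\star}\min(o_1,o_2).$$

*Proof.* Write the equations of system $\ell$ as $c_{\ell i}^T\xi=\beta_{\ell i}$. The components of $x$ are:

- $g$, with variance $N^4$;
- $z$, with variance $N$;
- $t_1$ and $t_2$, each with variance $N^2$;
- $p_{\ell i}$ and $q_{\ell i}$, for $\ell=1,2$ and $1\le i\le N$, with uncertain variances in $[0,1]$.

The following quantities are observed in white noise of unit variance:
$$\begin{aligned}
y_\ell&:\ g+N\sum_i(p_{\ell i}-q_{\ell i}),&\qquad y'_\ell&:\ \Lambda^2\sum_i(p_{\ell i}+q_{\ell i})c_{\ell i},\\
y''_\ell&:\ \Lambda t_\ell+\Lambda^2\sum_i(p_{\ell i}+q_{\ell i})\beta_{\ell i},&\qquad y_0&:\ N^{-2}x.
\end{aligned}$$
The observation $y_0$ ensures that $H$ has rank $m$.

Every consistent subsystem has a solution $\xi$. Every inconsistent subsystem has multipliers $\lambda$, supported on it, with $\sum_i\lambda_ic_{\ell i}=0$ and $\sum_i\lambda_i\beta_{\ell i}=1$. By Cramer's rule, these can be chosen so that a single integer $\Lambda$ of polynomial bit length satisfies, for all subsystems,
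$$1+\|\xi\|^2\le\Lambda^2,\qquad(N^3+2)\|\lambda\|^2\le\Lambda^2N^{-4}.$$

It suffices to consider vertices of the uncertainty set. At a vertex, let $T_\ell$ be the set of $i$ for which $p_{\ell i}$ or $q_{\ell i}$ has variance one.

*Upper bound on $\gamma^\star$.* The error in $z$ alone gives $\mathcal E^o\ge N/(1+N^{-3})\ge N/2$.

If the equations in $T_\ell$ are inconsistent, then $\mathcal E^o\ge N^2/2$. To see this, restrict to the components of positive variance, whose error covariance is $(C_x^{-1}+H^*H)^{-1}$. Let $v$ have entry $1$ at $t_\ell$, entry $-\lambda_i/\Lambda$ at one active member of each pair $i\in T_\ell$, and zeros elsewhere. Its contributions to $y'_\ell$ and $y''_\ell$ vanish, so
$$v^*(C_x^{-1}+H^*H)v\le N^{-2}+N^{-4}+(N^3+2)\|\lambda\|^2/\Lambda^2\le2N^{-2}.$$
By the Cauchy–Schwarz inequality, the error in $t_\ell$ is at least $N^2/2$.

Now estimate $g$ by $y_\ell$, and every other component by zero. The MSE is at most $N^2(2|T_\ell|+4)$. The ratio is therefore at most $12No_\ell$ if $T_\ell$ is consistent, and at most $12N$ otherwise. Hence
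$$\gamma^\star\le12N\min(o_1,o_2). \tag{24}$$

*Lower bound on $\mathcal R(G)$.* Let $\alpha_1,\alpha_2$ and the vector $h$ be the coefficients of $y_1,y_2$ and $y_0$ in the estimate of $g$. Choose $\ell$ with the larger $|\alpha_\ell|$. Let $T$ be a consistent set of $o_\ell$ equations of system $\ell$, with solution $\xi$.

Consider two vertices. At the first, the only active uncertain components are $p_{\ell i}$, $i\in T$. At the second, they are $q_{\ell i}$, $i\in T$. At either vertex, each of the estimates
$$\hat g=y_{3-\ell},\qquad\hat t_\ell=(y''_\ell-\xi^Ty'_\ell)/\Lambda,\qquad\hat t_{3-\ell}=y''_{3-\ell}/\Lambda$$
has MSE at most one. Estimating the remaining components by zero shows that $\mathcal E^o\le2N+3\le3N$.

We claim that $G$ has MSE at least $N^2o_\ell/36$ at one of the two vertices. There are three cases.

- If $\|h\|\ge N^2/4$, the noise in $y_0$ contributes at least $N^4/16$.
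- If $\|h\|<N^2/4$ and $|\alpha_\ell|<1/4$, the coefficient of $g$ in $\hat g-g$ has modulus at least $1/4$. This also contributes at least $N^4/16$.
- Otherwise, the coefficients of $p_{\ell i}$ and $q_{\ell i}$ in $\hat g$ differ in modulus of difference by at least $N/2-1/2\ge N/3$. Their squared moduli then sum to at least $N^2/18$. Summing over $T$ and averaging over the two vertices gives the claim.

Thus $\mathcal R(G)\ge No_\ell/108$. Together with (24), this proves the proposition. □

**Proposition 2.** *There is a constant $c$ such that computing $\gamma^\star$ within additive error $m^{-c}$ is NP-hard, even for one signal band, $C_w=I$, and invertible $H$.*

*Proof.* We reduce from unweighted MAX-CUT [13]. Let $E$ be the adjacency matrix of a graph on $\nu$ vertices, and let $u$ be the least number of edges left uncut by a bipartition. Below, $O(\cdot)$ hides factors polynomial in $\nu$, and $\tau,\epsilon$ are small inverse powers of $\nu$. Put
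$$A_0=\operatorname{diag}(1,\dots,\nu),\qquad D_0=A_0^2,\qquad B_0=A_0+\tau\Big[\frac{E_{ij}}{i+j}\Big],\qquad Q=B_0^*B_0=D_0+\tau E+O(\tau^2).$$
Take $H=\operatorname{diag}(A_0B_0^{-1},1)$, $L_x=\operatorname{diag}(0,1)$ and $U_x=\operatorname{diag}(\epsilon^2B_0B_0^*,1)$. Then $e_0=1/2$, and apart from a zero row, $A=\epsilon A_0$ and $B=\epsilon B_0$.

By (4) and (5), the ratio at $Z$ is $1+2(1+O(\epsilon^2))\|\Delta-\Delta_Z\|^2$, where $\Delta_Z=\epsilon^2B_0ZA_0+O(\epsilon^4)$. The set $\{B_0ZA_0:Z\in\mathcal Z\}$ is symmetric about $B_0A_0/2$, so this point minimizes the largest distance to the set. Writing $J=2Z-I$, we obtain
$$\gamma^\star-1=\frac{\epsilon^4}2\max_J\|B_0JA_0\|^2+O(\epsilon^6)=\frac{\epsilon^4}4\big(\|Q\|^2+\|D_0\|^2-\delta^2\big)+O(\epsilon^6). \tag{25}$$
Here $J$ ranges over Hermitian unitary matrices, and $\delta=\min_J\|Q-JD_0J\|$. We show that $\delta^2=2\tau^2u+O(\tau^3)$.

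The choice $J=I$ gives $\delta=O(\tau)$, so a minimizer satisfies $D_0J-JD_0=O(\tau)$. The diagonal entries of $D_0$ differ by at least one. Hence $J=S+F$, where $S$ is a diagonal sign matrix and $F=O(\tau)$. From $J^2=I$ we get $SF+FS=O(\tau^2)$. Whenever $i\ne j$ and $S_{ii}=S_{jj}$, it follows that $F_{ij}$, and therefore $(JD_0J)_{ij}$, is $O(\tau^2)$. These entries alone give $\delta^2\ge2\tau^2u-O(\tau^3)$.

Conversely, let $S$ describe an optimal cut. Put $R_{ij}=\tau E_{ij}/(j^2-i^2)$ if $S_{ii}\ne S_{jj}$, and $R_{ij}=0$ otherwise. Then $R^*=-R$ and $SR=-RS$, so $J=e^RS$ is Hermitian and unitary. We have $JD_0J=D_0+RD_0-D_0R+O(\tau^2)$, and $RD_0-D_0R$ is the part of $\tau E$ on the cut edges. Thus $\delta^2\le2\tau^2u+O(\tau^3)$.

Choose first $\tau$ and then $\epsilon$ as sufficiently small inverse powers of $\nu$. By (25), an approximation of $\gamma^\star$ of inverse-polynomial accuracy determines the integer $u$. □

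The next theorem collects the consequences.

**Theorem 2.** *Let $0<\epsilon<1$. Unless NP = RP, no polynomial-time algorithm returns a linear estimator with $\mathcal R(G)\le m^{1-\epsilon}\gamma^\star$ for every eigenvalue-band model with $V=I$, $C_w=I$, and $H$ of rank $m$. Under the same assumption, no polynomial-time algorithm for the model (1) achieves a factor $O(\kappa^{1-\epsilon})$, either for the ratio or for its excess over one. For a single band, computing $\gamma^\star$ is NP-hard.*

*Proof.* Suppose that an algorithm as in the first statement exists. We use the self-reduction argument of Selman [14]. Given a formula, fix its first variable in both ways. Apply Lemma 3, with $\epsilon/4$, to the two resulting formulas, and run the algorithm on the model of Proposition 1.

If exactly one of the two formulas is satisfiable, the two values differ by a factor of at least $N^{1-\epsilon/2}$. For large $N$ this exceeds $1296\,m^{1-\epsilon}$, so the index $\ell$ identifies the unsatisfiable formula. In every case, then, discarding formula $\ell$ preserves satisfiability, except with exponentially small probability. Repeating this for all variables and checking the final assignment places satisfiability in RP.

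The second statement follows because $\kappa\le m$ in these models, and because a factor $c\ge1$ for the excess implies the same factor for the ratio. The last statement is Proposition 2. □

## 5 Example of the Robust Ratio Estimator

Eigenvector uncertainty can matter even when all the given matrices are diagonal. Let $d\ge3$ and $l=1/(d^2-1)$, and take
$$C_w=I,\qquad H=\operatorname{diag}(\sqrt d,\ \sqrt2\,d,\ 1),\qquad\operatorname{diag}(0,0,l)\preceq C_x\preceq\operatorname{diag}(1,1,l).$$
Here $k=1$, $D=\operatorname{diag}(d,2d^2)$, $B^*B=I$, and $e_0=d^{-2}$.

Let $G_{\rm diag}$ be the estimator of [3], which is minimax when $C_x$ is also known to be diagonal. By [3, Theorem 2], the matrix $I-G_{\rm diag}H$ is diagonal, with first entry $\min(1,\sqrt{\gamma/(1+d)})$. The parameter $\gamma$ solves
$$\sum_{\lambda\in\{d,\,2d^2\}}\frac1\lambda\Big(1-\sqrt{\frac\gamma{1+\lambda}}\Big)_+^2=\frac{\gamma-1}{d^2}.$$
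At $\gamma=(1+d)/4$, the left side is at least $1/(4d)$ and exceeds the right side. The solution is therefore larger than $(1+d)/4$, and the first entry exceeds $1/2$.

Now let $Z=uu^*$, with $u=(1,1)^T/\sqrt2$. Then $\mathcal E(G_{\rm diag},Z)\ge1/8$, whereas $\mathcal E^o(Z)=e_0+1/(1+u^*Du)\le2d^{-2}$.

For comparison, the MMSE estimator for the upper endpoint has MSE at most $e_0+1/(1+d)+1/(1+2d^2)$ throughout the interval. Dividing by $e_0$ gives $\gamma^\star\le d+2$. By Theorem 1,
$$\mathcal R(G_{\rm diag})\ge\frac{d^2}{16},\qquad\mathcal R(\widehat G)\le(3+2\eta)(d+2).$$
Over the full matrix interval, the advantage of $\widehat G$ thus grows without bound, already in dimension three.
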